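# Stable Controllers in the Input-Output Parametrization: Parity, Inertia and NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The input-output parametrization describes the stabilizing controllers that obey a quadratically invariant (QI) constraint by an affine set. This paper determines when that set contains a controller that is itself stable. Plants are rational and strictly proper, constraints are modules over the proper transfer functions, and the controller order is free. We prove that a stable controller exists if and only if a fixed-mode condition holds and a continuous real gain path exists along the unstable real axis. For data with rational coefficients, this is decidable. Under strong quadratic invariance, the path condition is a linear system modulo two. For symmetric plants and controllers, it is an inequality between a Cauchy index and inertias, and we obtain the exact minimum number of unstable controller poles. For general, frequency-dependent QI constraints, the existence problem is NP-hard, even when a stabilizing controller that obeys the constraint is given.

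## I. Introduction

Given a linear time-invariant plant, a basic question is whether it can be stabilized by a controller that is itself stable. Without constraints, the answer is the parity interlacing property of Youla, Bongiorno and Lu [1]: between any two real unstable blocking zeros there must be an even number of real poles. The violations of this property also give the least number of unstable poles of a stabilizing controller [2, Sec. 5.3].

The question reappears in distributed control. Rotkowitz and Lall [3] showed that synthesis under a quadratically invariant (QI) constraint is convex, starting from a stable stabilizing controller that obeys the constraint. Sabău and Martins [4] replaced this hypothesis by a coprime factorization. For strongly quadratically invariant (SQI) constraints, [5] starts from any admissible stabilizing controller. The input-output parametrization of Furieri, Zheng, Papachristodoulou and Kamgarpour [6] needs none of these pre-computations, and finds controllers through a linear program (LP). Still, the continuous-time example in [6] goes on to use the fact that the controller returned by the LP happens to be stable.

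These works circumvent the hypothesis of [3], but to our knowledge it has not been characterized. We therefore ask when the affine set of [6] contains a stable controller, and whether the bypassed pre-computation is really harder than the LP.

The closest earlier results concern block-diagonal controllers. For these, Özgüler, Ünyelioğlu and Özgüner [7], [8] obtained a parity condition, which is sufficient under a connectivity assumption, and studied the least number of unstable poles. For other subspace constraints, conditions on the real axis need not suffice, as is known from simultaneous stabilization [9]. Static symmetric feedback is studied in [10]. Known NP-hardness results such as [11], [12] concern static or bounded-order controllers, whereas here the order is free.

We make four contributions, all for rational strictly proper plants and for constraints that are modules in the sense of [13]. First, we characterize the existence of a stable stabilizing controller under every such QI constraint, and deduce decidability for data with rational coefficients. Second, under SQI we reduce the real-axis part of the criterion to linear equations modulo two. Third, for symmetric plants and controllers we find the least number of unstable controller poles in closed form. This number is not determined by the poles and zeros of the plant. Last, we prove that the existence problem is NP-hard for frequency-dependent QI constraints, even when the LP of [6] is feasible at order three.

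Section II states the problem, and Section III gives the characterizations. Section IV contains the hardness result and examples, and Section V concludes.

*Notation:* We write $\mathcal R_p$, $\mathcal R_{sp}$ and $\mathcal{RH}_\infty$ for the real rational functions that are proper, strictly proper, and proper and stable. To treat continuous and discrete time together, we use the variable
$$\zeta=\frac{s-1}{s+1}\qquad\text{or}\qquad \zeta=\frac1z .$$
The unstable region becomes the closed unit disc $\mathbb D$, and its real part becomes $J=[-1,1]$. Infinite frequency becomes the point $\omega=1$ or $\omega=0$, respectively. Thus "proper" means no pole at $\omega$, and "stable" means no pole in $\mathbb D$. For a transfer matrix $F$, let $\chi_F$ be the monic polynomial in $\zeta$ whose roots are the poles of $F$ in $\mathbb D$, with McMillan multiplicities. Its degree is the *number of unstable poles* of $F$, and $\chi_FF$ is stable.

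## II. Problem Statement

Let $G\in\mathcal R_{sp}^{p\times m}$ and $K\in\mathcal R_p^{m\times p}$ be connected by $y=Gu+w_y$ and $u=Ky+w_u$. Let $\mathcal C_{\rm stab}$ be the set of internally stabilizing controllers. We use the following standard test [2, Ch. 5]. The function
$$\delta_K=\chi_G\,\chi_K\det(I-GK)\tag{1}$$
is stable, and $K\in\mathcal C_{\rm stab}$ if and only if $\delta_K$ has no zero in $\mathbb D$. Up to a unit of $\mathcal{RH}_\infty$, it equals $\det(M_GM_K-N_GN_K)$ for coprime factorizations $G=M_G^{-1}N_G$ and $K=N_KM_K^{-1}$.

Throughout, a *constraint* is an $\mathcal R_p$-submodule $\mathcal K\subseteq\mathcal R_p^{m\times p}$. This covers sparsity, symmetry and discrete-time delays, as well as linear relations with frequency-dependent coefficients. The constraint is QI if $KGK\in\mathcal K$ for all $K\in\mathcal K$. It is SQI if $K_1GK_2\in\mathcal K$ for all $K_1,K_2\in\mathcal K$. Under QI, by [13, Lemma 11 and Theorem 9],
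$$K(GK)^i\in\mathcal K\quad(i\ge 0),\qquad K(I-GK)^{-1}\in\mathcal K\qquad\text{for all }K\in\mathcal K.\tag{2}$$
By [6, Theorem 3], $\mathcal C_{\rm stab}\cap\mathcal K$ then consists of the controllers $YX^{-1}$, where $X,Y,W,Z$ are stable and
$$X-GY=I,\quad Z-YG=I,\quad W=GZ=XG,\quad Y\in\mathcal K.\tag{3}$$
We call $(G,\mathcal K)$ *strongly stabilizable* if $\mathcal C_{\rm stab}\cap\mathcal K$ contains a stable controller. Our goal is to characterize this property.

Let $\mathcal K_s$ be the set of stable elements of $\mathcal K$. It has finitely many generators $B_1,\dots,B_d$ over $\mathcal{RH}_\infty$, which can be found as follows. Take generators of $\mathcal K$, clear their denominators in $\zeta$, and stack their vectorizations into a polynomial matrix with Smith decomposition $U\,\mathrm{diag}(d_k)\,V$. For each $d_k\neq0$, multiply column $k$ of $U$ by the largest power of $\zeta-\omega$ that divides $d_k$.

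Write $B(x)=\sum_kx_kB_k$. For $K_0\in\mathcal K$, define
$$\Delta_{K_0}(\zeta,x)=\chi_G\,\chi_{K_0}\det\big(I-GK_0-GB(x)\big),\qquad \Delta=\Delta_0 .$$
By (1), this is a polynomial in $x$ with stable coefficients. For $x\in\mathcal{RH}_\infty^d$, the controller $K_0+B(x)$ is stabilizing exactly when $\Delta_{K_0}(\zeta,x(\zeta))\ne0$ on $\mathbb D$.

## III. Stable Controllers in the Affine Parametrization

We first give a criterion that holds for every QI constraint. We then work it out for SQI constraints and for symmetry.

### A. A criterion on the real axis

Our first theorem allows the unstable part $K_0$ of the controller to be prescribed. Strong stabilizability is the case $K_0=0$. The proof is in the Appendix.

**Theorem 1.** *Let $\mathcal K$ be QI with respect to $G$, and let $K_0\in\mathcal K$. The set $K_0+\mathcal K_s$ contains a stabilizing controller if and only if both of the following hold.*

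- **(C1)** *For every $\zeta\in\mathbb D$, the polynomial $\Delta_{K_0}(\zeta,\cdot)$ is not identically zero.*
- **(C2)** *There is a continuous $x:J\to\mathbb R^d$ with $\Delta_{K_0}(t,x(t))\neq0$ for all $t\in J$.*

Condition (C1) excludes unstable modes that no controller in $K_0+\mathcal K_s$ can move. For $K_0=0$ it concerns only the unstable poles of $G$. Condition (C2) involves neither analyticity nor non-real frequencies. The role of QI is to supply the controllers $K(GK)^i$, which suffice to remove the non-real unstable closed-loop poles. Section IV-B shows that the theorem fails without QI.

To turn (C2) into a finite test for $K_0=0$, let
$$\Omega=\{(t,x)\in J\times\mathbb R^d:\Delta(t,x)\neq0\},$$
with fibers $\Omega(t)$. By Hardt's triviality theorem [14, Ch. 9], there are points $-1=t_0<\dots<t_n=1$ with the following property. The part $\Omega_j$ of $\Omega$ over $I_j=(t_{j-1},t_j)$ is homeomorphic to a product $I_j\times F_j$, by a semialgebraic map that preserves $t$. Since $\Omega$ is relatively open, a point $x$ of the fiber at an endpoint of $I_j$ *selects* a connected component of $\Omega_j$, namely the one containing $(t,x)$ for $t$ near that endpoint.

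**Lemma 1.** *For $K_0=0$, (C2) holds if and only if there are $x_j\in\Omega(t_j)$ such that $x_{j-1}$ and $x_j$ select the same component of $\Omega_j$, for $j=1,\dots,n$.*

*Proof.* Given a path $x(\cdot)$, take $x_j=x(t_j)$. For $t$ near $t_j$, the segment from $x(t)$ to $x_j$ lies in $\Omega(t)$. Hence both endpoints of $I_j$ select the component that contains the path.

Conversely, let $x(t)=x_j$ near each $t_j$. The two loose ends over $I_j$ correspond to points in one component of $F_j$. Components of $F_j$ are path-connected, because $F_j$ is homeomorphic to an open subset of $\mathbb R^d$. A path between the two points, parametrized by $t$, fills the gap. ∎

**Corollary 1.** *Strong stabilizability under a QI constraint is decidable when $G$ and the generators of $\mathcal K$ have rational coefficients.*

*Proof.* Condition (C1) is a first-order sentence over the reals. Hardt's theorem holds over the real algebraic numbers, so a trivialization can be found by enumerating formulas and testing each with Tarski's algorithm. The components of the $\Omega_j$ are computable semialgebraic sets [15]. The condition of Lemma 1 is then also a first-order sentence. ∎

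### B. Strong quadratic invariance: parity equations

Let $K_0=0$ and assume (C1). Semialgebraic families admit semialgebraic selections, and semialgebraic functions of one variable are piecewise continuous [14]. We may therefore refine the partition so that, on each $I_j$,
$$\Delta(t,x)=c_j(t)\prod_b g_{jb}(t,x).$$
Here each $g_{jb}(t,\cdot)$ is irreducible over $\mathbb R$, and its coefficient vector has unit length and is continuous and semialgebraic in $t$. Being bounded and semialgebraic, $g_{jb}$ has limits $g_{jb}^-$ at $t_{j-1}$ and $g_{jb}^+$ at $t_j$. These limits are nonzero polynomials, so $c_j$ converges too. Hence they divide $\Delta(t_{j-1},\cdot)$ and $\Delta(t_j,\cdot)$, respectively.

Let $f_{ja}$, $a=1,2,\dots$, be the distinct real irreducible factors of $\Delta(t_j,\cdot)$ that take both signs. Attach an unknown bit $e_{ja}$ to each. Any real divisor $g$ of $\Delta(t_j,\cdot)$ has the form $(-1)^\kappa g_0\prod_af_{ja}^{k_a}$, where $g_0\ge0$ is not divisible by any $f_{ja}$. Put
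$$[g]_j=\kappa+\sum_ak_ae_{ja}\pmod 2 .$$

**Theorem 2.** *Let $\mathcal K$ be SQI with respect to $G$, and let (C1) hold for $K_0=0$. Then $(G,\mathcal K)$ is strongly stabilizable if and only if the linear system*
$$[g_{jb}^-]_{j-1}=[g_{jb}^+]_j\pmod 2\qquad\text{for all }j,b\tag{4}$$
*has a solution.*

The proof is in the Appendix. Since $\deg_x\Delta\le p$, there are at most $p$ unknowns for each point $t_j$ and at most $p$ equations for each interval. Once formed, (4) is solved by Gaussian elimination.

### C. Symmetric controllers: from parity to inertia

Let $G=G^{\mathsf T}\neq0$, and let $\mathcal K$ consist of all proper symmetric controllers. This constraint is QI, but in general it is not SQI. By Rellich's theorem [16, Ch. II] applied to $\chi_GG$, on a real neighbourhood of $J$ we have
$$G=O\,\mathrm{diag}(g_1,\dots,g_r,0,\dots,0)\,O^{\mathsf T},\tag{5}$$
where $O$ is real-analytic and orthogonal, and the $g_i$ are nonzero real meromorphic functions. The *real zeros* of $G$ are the points of $J$ at which some $g_i$ vanishes. They include $\omega$.

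For $a<b$ in $J$, let $\mathrm{Ind}(a,b)$ be the number of jumps of the $g_i$ from $-\infty$ to $+\infty$ in the open interval $(a,b)$, minus the number of opposite jumps. This is the matrix Cauchy index [17].

Let $n_+(a^+)$ and $n_-(a^+)$ count the $g_i$ whose right limit at $a$ is positive and negative, respectively, with infinite limits included. Define $n_\pm(b^-)$ by left limits. Away from poles, these are the numbers of positive and negative eigenvalues of $G$. Consider the inequalities
$$-n_+(a^+)-n_-(b^-)\ \le\ \mathrm{Ind}(a,b)\ \le\ n_-(a^+)+n_+(b^-).\tag{6}$$
Let $e(a,b)\ge0$ be the distance from $\mathrm{Ind}(a,b)$ to the interval allowed by (6).

**Theorem 3.** *Every nonzero symmetric $G\in\mathcal R_{sp}^{m\times m}$ has a symmetric stabilizing controller. The least number of unstable poles of such a controller is*
$$\max_{a_0<a_1<\dots<a_k}\ \sum_{i=1}^ke(a_{i-1},a_i),\tag{7}$$
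*where the maximum is over all increasing sequences of real zeros of $G$. In particular, a stable symmetric stabilizing controller exists if and only if (6) holds for every pair of real zeros $a<b$.*

The proof is in the Appendix.

**Remark 1.** For $m=1$, both bounds in (6) vanish at zeros. Between consecutive zeros, the index is $0$ if the number of poles is even and $\pm1$ if it is odd. Theorem 3 then reduces to the scalar results of [1], [2]. For $m>1$, all real transmission zeros enter, and so do the signs of the eigenvalues of $G$ at those zeros.

## IV. Complexity and Examples

Inertias are integers, so coupling several symmetric loops can produce integer equations in place of (4). We use this to prove hardness, and then give two examples.

### A. The bypassed pre-computation is NP-hard

Let $\sigma=s+1$ in continuous time and $\sigma=z$ in discrete time. The LP of [6] of order $N$ seeks a solution of (3) made of polynomials in $\sigma^{-1}$ of degree at most $N$.

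**Theorem 4.** *In either time domain, the following problem is NP-hard: given $G$ and generators of a QI constraint $\mathcal K$, all with rational coefficients, decide whether $(G,\mathcal K)$ is strongly stabilizable. The generators may depend on frequency. Hardness persists on instances with the following three properties.*

1. *The only unstable pole of $G$ is at $\sigma=2$, and $G$ has no finite unstable zero.*
2. *The LP of order $N=3$ is feasible, and a feasible point is supplied.*
3. *If $\mathcal C_{\rm stab}\cap\mathcal K$ contains a stable controller, it contains one that is a polynomial in $\sigma^{-1}$ of degree bounded by an absolute constant.*

*Proof.* We reduce from Exact Cover [18]. An instance consists of distinct nonempty sets $S_1,\dots,S_n$, and asks whether some of them partition $\bigcup_iS_i$.

*Construction.* Index the coordinates by the pairs $(c,i)$ with $c\in S_i$. Let $\mathcal S$ be the space of real symmetric matrices that are block-diagonal, with one block for each element $c$. Fix a diagonal $\Sigma\in\mathcal S$ with entries $\pm1$ and exactly one $-1$ in each block. Let $v_i$ be the indicator vector of $\{(c,i):c\in S_i\}$, and define the orthogonal projectors
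$$P=\sum_i\frac{v_iv_i^{\mathsf T}}{|S_i|},\qquad P^\perp=I-P .$$
Put $\theta=1-2/\sigma$ and $V=\theta P+P^\perp$. For any matrix $H$, write
$$\hat H=VHV^{-1}=PHP+P^\perp HP^\perp+\theta\,PHP^\perp+\theta^{-1}P^\perp HP.\tag{8}$$
Let $\mathcal S_p$ be the $\mathcal R_p$-span of $\mathcal S$, and set
$$G=\frac{\hat\Sigma}{\sigma-2},\qquad\mathcal K=\{\hat H:H\in\mathcal S_p\}.$$
These data are computable in polynomial time. Since $\theta^{\pm1}$ are proper, $G$ is strictly proper and $\mathcal K$ is a constraint. It is QI because $H\Sigma H/(\sigma-2)\in\mathcal S_p$ whenever $H\in\mathcal S_p$.

By (8), $\theta\hat\Sigma$ is a polynomial in $\theta$ of degree at most two. Also $G^{-1}=\sigma\theta\hat\Sigma$, and property 1 follows. Property 2 holds because the following point satisfies (3):
$$X=Z=\theta^2I,\qquad W=\sigma^{-1}\theta\hat\Sigma,\qquad Y=(\theta^2-1)G^{-1}=-2(\theta+1)\,\theta\hat\Sigma .$$

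*Stable elements of $\mathcal K$.* The only unstable zero of $\theta$ is $\sigma=2$, and $PHP^\perp$ is the transpose of $P^\perp HP$. By (8), $\hat H\in\mathcal K$ is therefore stable if and only if $H$ is stable and $P^\perp H_0P=0$, where $H_0=H|_{\sigma=2}$.

We claim that $P^\perp H_0P=0$ if and only if $H_0$ is diagonal and its entry at $(c,i)$ is a number $h_i$ independent of $c$. The "if" part is clear. Conversely, suppose $H_0v_i=\sum_ja_{ji}v_j$ for all $i$. Reading coordinate $(c,j)$ gives
$$a_{ji}=\begin{cases}(H_0)_{(c,j),(c,i)},&c\in S_i\cap S_j,\\ 0,&c\in S_j\setminus S_i.\end{cases}$$
For $i\ne j$ the sets differ, so $a_{ji}=0$ or $a_{ij}=0$. By symmetry, all off-diagonal entries of $H_0$ vanish. The entry at $(c,i)$ is $a_{ii}$, which proves the claim.

*Stabilization.* A stable $K=\hat H$ is stabilizing if and only if $W=(G^{-1}-K)^{-1}$ is stable, because the other closed-loop maps are $I+WK$, $I+KW$ and $K+KWK$. Put
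$$U=\theta\Sigma-H/\sigma .$$
Then $G^{-1}-K=\sigma\hat U$, the matrix $\hat U$ is stable, and $U=\Sigma$ at infinite frequency. So $K$ is stabilizing if and only if $\det U$ has no unstable zero.

*From a controller to a cover.* Let $K=\hat H\in\mathcal K$ be stable and stabilizing. For $\sigma\in[2,\infty]$, each block of $U$ is real, symmetric and nonsingular. Its inertia is constant, so it has exactly one negative eigenvalue. At $\sigma=2$ we have $U=-H_0/2$. Thus each element $c$ lies in exactly one set $S_i$ with $h_i>0$, and these sets form an exact cover.

*From a cover to a controller.* Fix, once and for all, real polynomials $\varphi,\eta$ such that
$$\varphi(0)=-1,\quad\varphi(1)=1,\quad\eta(0)=\eta(1)=0,\qquad\varphi^2+\eta^2\neq0\ \text{ on }|\theta|\le3 .$$
They exist: take long Taylor truncations of $-\cos\pi\theta$ and $\sin\pi\theta$, and correct the values at $0$ and $1$ by small affine terms.

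Given an exact cover, define $U$ block by block. Each block has one coordinate where $\Sigma$ is $-1$, and one coordinate that belongs to the chosen set. If these coincide, let the block of $U$ equal that of $\Sigma$. Otherwise put
$$\begin{bmatrix}-\varphi(\theta)&\eta(\theta)\\ \eta(\theta)&\varphi(\theta)\end{bmatrix}$$
on these two coordinates, in that order, and the identity on the rest. The unstable region lies in $|\theta|\le3$, so $\det U$ has no unstable zero.

Since $U=\Sigma$ at $\theta=1$, the matrix
$$H=\sigma(\theta\Sigma-U)=\frac{2(\theta\Sigma-U)}{1-\theta}$$
is a polynomial in $\theta$ with coefficients in $\mathcal S$. At $\theta=0$ it is diagonal, with $h_i=2$ for chosen sets and $h_i=-2$ for the others. Hence $\hat H$ is stable and stabilizing. By (8) it is a polynomial in $\sigma^{-1}$ of bounded degree, which also proves property 3. ∎

Unless P = NP, no polynomial-time algorithm can therefore check the hypothesis of [3] for all QI constraints.

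### B. Examples

*1) The price of symmetry.* For $n\ge2$, consider
$$G_\pm(s)=\mathrm{diag}\Big(\sum_{k=1}^n\frac1{s-k},\ \frac{\pm1}{s+1}\Big).$$
The two plants have the same poles and zeros. Neither has a finite blocking zero, so both have unconstrained stable stabilizing controllers [1].

Since $\zeta$ increases with $s$, we may apply Theorem 3 in the variable $s$. The real zeros are $s_k\in(k,k+1)$ for $k<n$, and $s_n=\infty$. We have $\mathrm{Ind}(s_i,s_j)=j-i$. The upper bound in (6) equals one, except for $G_+$ with $j=n$, where it is zero. Hence the least number of unstable poles of a symmetric stabilizing controller is $n-1$ for $G_+$ and $n-2$ for $G_-$.

For $n=2$, no stable symmetric controller of any order stabilizes $G_+$. For $G_-$, the constant gain
$$K=\begin{bmatrix}-35&13\sqrt{13}\\13\sqrt{13}&-65\end{bmatrix}$$
gives the closed-loop polynomial $(s+1)^3$.

*2) Failure without QI.* This example follows the idea of [9]. Let $G=\mathrm{diag}\big(1/z,\,1/(z+17)\big)$ and $\mathcal K=\{kI:k\in\mathcal R_p\}$. Then
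$$17\Delta(\zeta,x)=(1-\zeta x)(1+17\zeta-\zeta x).$$
Condition (C1) holds, and $x(t)=-289t$ satisfies (C2). Suppose that a stable $kI$ were stabilizing. Then $f=-17\zeta/(1-\zeta k)$ would be holomorphic on the disc, vanish only at $0$, and omit the value $1$. Such functions satisfy $|f'(0)|\le16$ [19], whereas $f'(0)=-17$.

## V. Conclusion

For rational strictly proper plants and QI module constraints, a stable stabilizing controller exists exactly when a fixed-mode condition and a real path condition hold. The path condition amounts to parity equations under SQI and to inertia inequalities under symmetry. For general QI constraints it can encode Exact Cover, so one of the pre-computations that the input-output parametrization avoids is NP-hard.

Several questions remain. Theorem 1 gives no bound on the controller order. We have not shown that the general problem lies in NP, and we have not analysed the cost of forming (4). Our reduction uses frequency-dependent generators, so it does not settle the complexity for constraints with constant generators.

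## Appendix

### A. Proof of Theorem 1

If $K_0+B(x)$ is stabilizing with $x\in\mathcal{RH}_\infty^d$, then $\Delta_{K_0}(\zeta,x(\zeta))\neq0$ on $\mathbb D$. This gives (C1) and (C2).

For the converse, we adapt the classical solution of the multiplicative Cousin problem by a logarithm and a Cauchy integral. Put $\psi=\chi_G\chi_{K_0}$.

*1) A first controller.* By (C2) and the Weierstrass theorem, there is a real polynomial vector $x$ such that $\delta(\zeta)=\Delta_{K_0}(\zeta,x(\zeta))$ has no zero on $J$. Allow $x$ to have degree at least one. At a non-real root $\zeta_0$ of $\psi$, the value $x(\zeta_0)$ then ranges over $\mathbb C^d$ as the coefficients of $x$ vary. By (C1), $\delta(\zeta_0)$ is a nonzero polynomial in those coefficients. After a small generic perturbation, $\delta$ therefore vanishes neither on $J$ nor at a root of $\psi$.

Let $K=K_0+B(x)$ and $L=\psi GK$. Both $L$ and $\psi K$ are stable. By (2), there are $c_i\in\mathcal{RH}_\infty^d$ with
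$$\psi KL^i=B(c_i),\qquad i=0,\dots,p-1.\tag{9}$$
Choose an open disc $\mathbb U\supset\mathbb D$, centred at $0$, whose closure contains no pole of $L$, $\delta$ or the $c_i$, and no zero of $\delta$ outside $\mathbb D$. The zeros of $\delta$ in $\mathbb U$ form finitely many non-real conjugate pairs. If there are none, $K$ is stabilizing. Otherwise we remove them as follows.

*2) A commutative algebra.* Let
$$\Phi(\zeta,\lambda)=\lambda\det(\lambda I-L(\zeta)),\qquad\mathcal A_\zeta=\mathbb C[\lambda]/(\Phi(\zeta,\cdot)).$$
Represent the elements of $\mathcal A_\zeta$ by polynomials of degree at most $p$. Call a family of elements holomorphic if its coefficients are holomorphic in $\zeta$. Since $\Phi$ is monic, products and exponentials of holomorphic families are holomorphic.

The substitutions $\lambda=0$ and $\lambda=L(\zeta)$ are algebra homomorphisms, the latter by the Cayley–Hamilton theorem. They send
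$$T=1-\lambda/\psi$$
to $1$ and to $I-GK$, respectively. Since $\Phi(\zeta,\psi)=\psi^p\delta$, the element $T$ is invertible wherever $\psi\delta\neq0$.

Let $E\subset\mathbb C$ be the finite set formed by the poles of $L$, the zeros and poles of $\delta$, the roots of $\psi$, and the points where $\Phi(\zeta,\cdot)$ has fewer distinct roots than it has generically. Off $E$, the distinct roots $\lambda_j(\zeta)$ are locally holomorphic and have constant multiplicities.

*3) A logarithm along a contour.* Choose a direction that points into the upper half-plane and is parallel to no segment joining two points of $E$. Draw a ray in this direction from each zero of $\delta$ in the upper half of $\mathbb U$. Let $\Pi$ be the union of the open $\varepsilon$-neighbourhoods of these rays and of their mirror images.

For small $\varepsilon$, these neighbourhoods have disjoint closures that miss the real axis and meet $E$ only at the starting points. Moreover, $\Gamma=\partial\Pi\cap\overline{\mathbb U}$ consists of disjoint simple arcs with ends on $\partial\mathbb U$. Orient $\Gamma$ as the boundary of $\Pi$.

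Each arc has a simply connected neighbourhood that avoids $E$. On it, choose a holomorphic branch of $\log(1-\lambda_j/\psi)$ for each root, taking the zero branch for the root $0$. Use conjugate choices on mirror arcs. These branches determine a germ of $\log(1-\lambda/\psi)$ at each root of $\Phi(\zeta,\cdot)$. Hermite interpolation of these germs gives a holomorphic family $\ell$ near $\Gamma$ with
$$e^{\ell}=T\ \text{ in }\mathcal A_\zeta,\qquad\ell(\zeta,0)=0 .$$

*4) Gluing.* For $\zeta\in\mathbb U\setminus\Gamma$, define, coefficient by coefficient in $\lambda$,
$$h(\zeta,\lambda)=\frac{\psi(\zeta)^2}{2\pi i}\int_\Gamma\frac{\ell(\xi,\lambda)}{\psi(\xi)^2(\xi-\zeta)}\,d\xi .$$
The density is holomorphic near $\Gamma$. So $h$ continues holomorphically across $\Gamma\cap\mathbb U$ from either side, and the inner value exceeds the outer one by $\ell$. Put
$$F=e^h\ \text{ in }\Pi,\qquad F=Te^h\ \text{ outside }\overline\Pi .$$
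The two formulas agree across $\Gamma$. Hence $F$ is holomorphic on $\mathbb U$ away from the roots of $\psi$. It is also invertible there, because $\Pi$ contains all the zeros of $\delta$ in $\mathbb U$. Furthermore $F(\zeta,0)=1$, and by mirror symmetry the coefficients of $F$ are real on the real axis.

The roots of $\psi$ lie outside $\overline\Pi$. Near them, $F-T=T(e^h-1)$ is $\psi$ times a holomorphic family, since $\psi^2$ divides $h$. Therefore
$$F=T-\psi\sum_{i=0}^{p-1}q_i\lambda^{i+1},\tag{10}$$
where the $q_i$ are holomorphic on $\mathbb U$ and real on the real axis.

*5) The controller.* Let $x'=x+\psi\sum_iq_ic_i$. By (9) and (10),
$$I-G\big(K_0+B(x')\big)=I-GK-\psi\sum_iq_iL^{i+1}=F(\zeta,L).$$
At points of $\mathbb D$ where $\psi\neq0$, we get $\Delta_{K_0}(\zeta,x'(\zeta))=\psi\det F(\zeta,L)\neq0$. At a root of $\psi$ we have $x'=x$, so the value is $\delta\neq0$.

The Taylor polynomials of $x'$ at $0$ are real and converge uniformly on $\mathbb D$. A sufficiently long one, $x''$, still satisfies $\Delta_{K_0}(\zeta,x''(\zeta))\ne0$ on $\mathbb D$. Then $K_0+B(x'')$ is stabilizing. ∎

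### B. Proof of Theorem 2

*1) Components of a fiber.* Fix $t\in J$. We claim that the components of $\Omega(t)$ correspond bijectively to the assignments of signs to those irreducible factors of $\Delta(t,\cdot)$ that take both signs.

By (C1), choose $x_*\in\Omega(t)$. Put $K=B(x_*)$, $Y=K(I-GK)^{-1}$ and $W=G+GYG$. Since $W=(M_G-N_GK)^{-1}N_G$, the matrix $\delta_KW$ is stable. As $\delta_K(t)\neq0$, $W$ has no pole at $t$, and
$$\Delta(t,x_*+x)=\Delta(t,x_*)\det\big(I-WB(x)\big)\big|_{\zeta=t}.$$
By SQI and (2),
$$B_iWB_k=B_iGB_k+(B_iGY)GB_k\in\mathcal K,$$
so $\delta_KB_iWB_k\in\mathcal K_s$. Evaluating at $t$ shows that $\mathcal B=\{(WB(x))(t):x\in\mathbb R^d\}$ is closed under multiplication.

Take a composition series of $\mathbb R^p$ under the algebra $\mathcal B$. By the Wedderburn and Frobenius theorems, the action on the distinct nontrivial composition factors is a surjection
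$$\mathcal B\to\prod_i\mathbb F_i^{\,n_i\times n_i},\qquad A\mapsto(A_i),\qquad\mathbb F_i\in\{\mathbb R,\mathbb C,\mathbb H\}.$$
Moreover $\det(I-A)=\prod_i\det_{\mathbb R}(I-A_i)^{m_i}$, with multiplicities $m_i\ge1$. Thus $\Omega(t)$ is the preimage of $\prod_iGL_{n_i}(\mathbb F_i)$ under an affine surjection, and the two sets have corresponding components.

Over $\mathbb C$ and $\mathbb H$, the invertible matrices form a connected dense set, so the associated irreducible factors do not change sign. Over $\mathbb R$, the determinant is irreducible, and its sign distinguishes the two components of $GL_{n_i}(\mathbb R)$. The claim follows.

*2) Matching.* Each $g_{jb}$ is continuous and nonzero on $\Omega_j$, so its sign is constant on each component. Every component of $\Omega_j$ meets every fiber over $I_j$. By the claim, two components coincide exactly when all the $g_{jb}$ have the same signs on them.

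For $x_j\in\Omega(t_j)$, define bits by $\mathrm{sign}\,f_{ja}(x_j)=(-1)^{e_{ja}}$. By the claim, every choice of bits arises. The sign of $g_{jb}$ on the component selected by $x_j$ is the sign of $g_{jb}^+(x_j)$, which is $(-1)^{[g_{jb}^+]_j}$. On the component selected by $x_{j-1}$, it is $(-1)^{[g_{jb}^-]_{j-1}}$. So (4) is solvable exactly when the condition of Lemma 1 holds. Theorem 1 completes the proof. ∎

### C. Proof of Theorem 3

Take the $B_k$ to be a basis of the constant symmetric matrices. Write $\nu(\cdot)$ for the number of negative eigenvalues.

*1) A locally constant integer.* Let $K(t)$ be a real symmetric matrix function. With (5), let $\tilde K$ be the leading $r\times r$ block of $O^{\mathsf T}KO$, and put
$$R=\mathrm{diag}(1/g_1,\dots,1/g_r)-\tilde K,\qquad\text{so that}\qquad\det(I-GK)=\det R\,\prod_ig_i .$$
Let $R^\circ(t)$ be the principal submatrix of $R(t)$ on the indices with $g_i(t)\neq0$, reading $1/g_i=0$ at a pole. Let $\rho(t)$ be its size. An empty matrix counts as nonsingular.

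Suppose that $K$ is continuous at $t$. By (5), the order of $\chi_G$ at $t$ is the sum of the pole orders of the $g_i$. Multiplying by $g_i$ each row of $R$ with $g_i(t)=0$, we find that
$$\chi_G\det(I-GK)\text{ has a nonzero limit at }t\iff R^\circ(t)\text{ is nonsingular}.\tag{11}$$

Among the $g_i$ that vanish at $t$, let $z^+(t)$ and $z^-(t)$ count those that are negative just to the right and just to the left of $t$. Let $c$ be an integer step function with jumps $z^+-z^-$. Define
$$\alpha(t)=z^+(t)-c(t^+)=z^-(t)-c(t^-),\qquad Q(t)=\alpha(t)+\{0,1,\dots,\rho(t)\}.$$
These quantities do not depend on $K$. Where (11) holds, put
$$w(t)=\alpha(t)+\nu(R^\circ(t))\in Q(t).$$
As $t'\to t$, the diagonal entries of $R(t')$ omitted from $R^\circ(t)$ tend to infinity, while all other entries stay bounded. Taking a Schur complement gives $\nu(R(t^\pm))=\nu(R^\circ(t))+z^\pm(t)$. Hence $w$ is constant near $t$.

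*2) Distances between the sets $Q$.* Count the negative $g_i$ just after $a$ and just before $b$. The count changes only at zeros and poles, so
$$\big(n_-(b^-)+z^-(b)\big)-\big(n_-(a^+)+z^+(a)\big)=c(b^-)-c(a^+)-\mathrm{Ind}(a,b).$$
Thus $\alpha(b)-\alpha(a)=n_-(a^+)-n_-(b^-)-\mathrm{Ind}(a,b)$. Since $\rho=n_++n_-$, the difference set $Q(b)-Q(a)$ consists of the integers in
$$\big[-n_+(a^+)-n_-(b^-),\ n_-(a^+)+n_+(b^-)\big]-\mathrm{Ind}(a,b).$$
Consequently
$$\mathrm{dist}\big(Q(a),Q(b)\big)=e(a,b).\tag{12}$$

*3) Lower bound.* Let $K$ be symmetric and stabilizing. Replace it by $K(\zeta+\varepsilon)$, with $\varepsilon$ real and small. Its coprime factors change uniformly little on $\mathbb D$, so it remains proper and stabilizing. Its number of unstable poles does not increase. We may thus assume that no pole of $K$ in $J$ is a zero or a pole of $G$.

By (1) and step 1, $w$ is locally constant on $J$ away from the poles of $K$. Let $t\in J$ be a pole of $K$ of multiplicity $k$. The matrix
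$$(I-GK)^{-1}G=O\,\mathrm{diag}(R^{-1},0)\,O^{\mathsf T}$$
is stable, so $R^{-1}$ is analytic at $t$. Its determinant is $\chi_G\chi_K\prod_ig_i/\delta_K$, which vanishes to order $k$. The nullity of $R^{-1}(t)$ is therefore at most $k$. Since $\alpha$ is constant near $t$ and $\nu(R)=\nu(R^{-1})$, the function $w$ jumps by at most $k$.

The total variation of $w$ is thus at most the number of unstable poles of $K$. By (12), it is at least (7).

*4) A sequence of least variation.* Let $b_1<\dots<b_n$ be the real zeros. Choose $w_j\in Q(b_j)$ to minimize $v=\sum_j|w_{j+1}-w_j|$. We claim that $v$ is at most (7). This is clear if $v=0$, so let $v>0$.

Call a maximal run of equal values a peak if its one or two neighbours are lower, and a valley if they are higher. Each peak contains an index with $w_j=\min Q(b_j)$, since otherwise lowering the peak by one would reduce $v$. Likewise, each valley contains an index with $w_j=\max Q(b_j)$. Pick one such index from every peak and valley. Peaks and valleys alternate, and the sequence is monotone between them. So the distances between the successive sets $Q$ at the chosen indices add up to $v$. The claim follows from (12).

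*5) Attaining the bound.* We build a function $K=O\,\mathrm{diag}(\tilde K,0)\,O^{\mathsf T}$ on $J$. Near each $b_j$, take $\tilde K$ constant, with $R^\circ(b_j)$ nonsingular and $w(b_j)=w_j$. Away from the zeros the $1/g_i$ are analytic, so we may prescribe $R$ instead of $\tilde K$. To the left of $b_1$ and to the right of $b_n$, continue $R$ as a constant.

On $(b_j,b_{j+1})$, the value $\nu(R)$ must change by $w_{j+1}-w_j$. Choose $|w_{j+1}-w_j|$ points $\tau$ in the remaining gap that are not poles of $G$. Near each, take
$$R=\mathrm{diag}\big(\pm(t-\tau)^{-1},\pm1,\dots,\pm1\big),$$
with signs chosen to move $\nu(R)$ one step in the required direction. Nonsingular symmetric matrices of a given inertia form a path-connected set, so these pieces can be joined through nonsingular matrices.

The resulting $K$ is continuous except for $v$ simple poles, each with a symmetric residue of rank one. Let $K_0$ be the sum of its principal parts. Then $K_0$ is symmetric and has $v$ unstable poles. It is proper, because $\omega$ is one of the $b_j$. On $J$ we have $K=K_0+B(x(t))$ with $x$ continuous. This path satisfies (C2): at the points $\tau$ the factor $\chi_{K_0}$ cancels the simple pole of $\det R$, and elsewhere (11) applies.

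It remains to check (C1) at a non-real $\zeta_0\in\mathbb D$, where $K_0$ has no pole. Symmetric Gaussian elimination over the germs at $\zeta_0$ gives $G=V^{\mathsf T}\mathrm{diag}(\gamma_i)V$, with $V$ holomorphic and invertible. The symmetric germ $\kappa V^{-1}V^{-\mathsf T}$ has the form $K_0+B(x(\zeta))$ with $x$ holomorphic. For this germ,
$$\Delta_{K_0}(\zeta,x(\zeta))=\chi_{K_0}\,\chi_G\prod_i(1-\kappa\gamma_i).$$
The order of $\chi_G$ at $\zeta_0$ is the sum of the pole orders of the $\gamma_i$, so this expression is nonzero at $\zeta_0$ for generic $\kappa$.

Theorem 1 now gives a stabilizing controller in $K_0+\mathcal K_s$. It is symmetric and has exactly $v$ unstable poles. Together with steps 3 and 4, this proves the theorem. ∎
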